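# A Short Proof of the Error Bounds for Cross-Order Estimation in Non-Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperedges of different orders can be modeled through one set of latent positions. Nie et al. (2026) estimate these positions by CINE, which minimizes a corrected loss over the present hyperedges and a sample of the absent ones. Their main theorem bounds the position error by the error level of the best retained order, and each intercept error by the level of its own order. The loss is nonconvex and the parameter space is unbounded. We give a short, self-contained proof of the theorem, with the same assumptions, rates, and logarithmic factors. The proof applies one likelihood inequality twice. At the estimator, the inequality locates most nodes. At the estimator with one row set to zero, it shows that no node lies far away. The only external tool beyond elementary probability and linear algebra is Warren's count of sign patterns. The argument also gives an exponentially small failure probability and covers uncentered approximate minimizers.

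## 1 Introduction

Latent space models describe a network by attaching an unobserved vector to each node (Hoff et al. 2002). In a non-uniform hypergraph, the same vectors can govern interactions of every size, but the likelihood then has too many terms to evaluate. Nie et al. (2026) address this problem with CINE (Cross-order Information-guided Negative-sampling Estimation). CINE samples absent hyperedges with guidance from lower orders and corrects the log odds by a known offset, as in local case-control sampling (Fithian and Hastie 2014). Their Theorem 2 gives nonasymptotic error bounds for this estimator and is the subject of this paper.

The main difficulty is that CINE places no bound on the fitted parameters. The logistic loss has vanishing curvature at infinity, and a few distant nodes could dominate the Frobenius error. One line of work on ordinary networks avoids the difficulty by constraining the latent positions to a bounded set (Ma et al. 2020; Li et al. 2023; Dalavai and Chandna 2026). Tian et al. (2026) justify omitting the corresponding projection from gradient descent, although their target remains a constrained estimator. Another line uses combinatorial measures of complexity, both for low-rank matrices (Srebro et al. 2005) and for latent space likelihoods (Shalizi and Asta 2017). Such counting suits unbounded parameters, but it naturally controls bounded measures of error, which barely register a single distant node.

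Yet a likelihood inequality that holds for all parameters can be applied to parameters other than the estimator. Set one row of the estimator to zero. The inequality shows that this change lowers the order-two loss by at most a multiple of $n\log n$. On the other hand, a node far from the origin has a large inner product with a constant fraction of the nodes to which it is not linked. Resetting it lowers the loss by an amount proportional to $n$ times its norm. Every fitted position therefore has norm $O(\log n)$, and a bounded measure of error is enough for the rest of the proof.

Our contributions are twofold. (i) We prove Theorem 2 of Nie et al. (2026) in full, without using any result of that paper. The proof needs no Hessian analysis, matrix concentration, chaining, peeling, or accuracy guarantee for the preliminary estimate, and one geometric argument serves all orders. (ii) With no additional work, the failure probability improves from $C/n$ to $C\exp(-cn)$, the fitted parameter need not be centered, and its loss may exceed the loss at the truth by $n\log n$. Moreover, the position bound needs no condition on the higher-order densities or sampling budgets.

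Several ingredients are classical. Bracketing square roots of likelihood ratios follows Wong and Shen (1995), and applying the bound of Warren (1968) to low-rank models follows Srebro et al. (2005). Recovering pair values from their sums over subsets is a case of the inclusion-matrix theorem of Gottlieb (1966). Recovering a diagonal block of a Gram matrix from off-diagonal blocks is the identification device of factor analysis (Anderson and Rubin 1956). The only earlier proof of the theorem that we know of is in the Supplementary Material of Nie et al. (2026), which we were unable to consult. We therefore cannot compare the two proofs step by step or rule out overlap between them.

## 2 Methodology

This section recalls the model and estimator of Nie et al. (2026).

### 2.1 Shared Latent Space Model

Fix a latent dimension $r$ and a finite set $\mathcal M\subset\{2,3,\ldots\}$ of retained orders with $2\in\mathcal M$. The order-$m$ candidates are the $m$-element subsets of $[n]=\{1,\ldots,n\}$, and $\Omega_m$ denotes their collection. For a matrix $Z\in\mathbb R^{n\times r}$ with rows $z_i^\top$ and an intercept $\beta_m$, the log odds of $e\in\Omega_m$ are

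$$
\eta_m(e;Z,\beta_m)=\beta_m+\Big\{r\binom m2\Big\}^{-1/2}\sum_{\{i,j\}\subseteq e}z_i^\top z_j .
$$

The hyperedge indicators $A_e$ are independent Bernoulli variables with means $p_e=\operatorname{logit}^{-1}\eta_m(e;Z^*,\beta_m^*)$. The true positions are fixed and centered, so $\sum_i z_i^*=0$. At order two we write $A_{ij}$ for $A_{\{i,j\}}$.

### 2.2 Negative-sampling Estimation

For $m>2$, CINE builds a proposal distribution $q_m$ on $\Omega_m$ from a preliminary estimate based on lower orders. The proposal has a uniform component of fixed weight $\epsilon\in(0,1]$. Given a sampling budget $B_m>0$, CINE makes a $\operatorname{Poisson}(B_m)$ number of independent draws from $q_m$. Conditional on $q_m$, the candidate counts are independent Poisson variables, and $e$ is drawn at least once with probability

$$
\pi_e=1-\exp\{-B_mq_m(e)\}.
$$

Let $R_e=1$ if $e$ is present or drawn, and $R_e=0$ otherwise. At order two, set $R_e=\pi_e=1$. With $l(a,t)=\log\{1+\exp(t)\}-at$, the corrected loss is

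$$
\widehat\ell_m(Z,\beta_m)=\sum_{e\in\Omega_m}R_e\,l\{A_e,\ \eta_m(e;Z,\beta_m)-\log\pi_e\}.
$$

The CINE estimator minimizes $\sum_{m\in\mathcal M}\widehat\ell_m$ over all intercepts and all centered $Z$.

## 3 Theory

We begin with notation. Let $\varrho_{m,n}=\binom nm^{-1}\sum_{e\in\Omega_m}p_e$, and define the error levels

$$
\omega_{2,n}=\frac1{n\varrho_{2,n}},\qquad
\omega_{m,n}=\frac1{n^{m-1}\varrho_{m,n}}+\frac n{B_m}\quad(m>2).
$$

Put $\psi(t)=\min(t^2,1)$ and $t_+=\max(t,0)$. For any parameter, centered or not, the excess loss, the log-odds error, and the truncated error are

$$
\begin{aligned}
D_m(Z,\beta_m)&=\widehat\ell_m(Z,\beta_m)-\widehat\ell_m(Z^*,\beta_m^*),\\
\Delta_e&=\eta_m(e;Z,\beta_m)-\eta_m(e;Z^*,\beta_m^*),\\
\delta_m^2&=\binom nm^{-1}\sum_{e\in\Omega_m}\psi(\Delta_e).
\end{aligned}
$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. All constants depend only on $r$, $\mathcal M$, $\epsilon$, and the constants $L,c_p,c_1$ introduced below. The positive constants $c$ and $C$ may change between occurrences. We assume throughout that $n$ exceeds a sufficiently large constant. This loses nothing in Theorem 1, whose probability bound is vacuous for smaller $n$ once $C$ is enlarged.

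### 3.1 Sampling Properties

**Assumption 1** (Proposal). For each $m>2$, the proposal $q_m$ and the draws from it are jointly independent of $\{A_e:e\in\Omega_m\}$, and $q_m(e)\ge\epsilon/\binom nm$ for all $e\in\Omega_m$.

Assumption 1 records the only features of the sampling scheme that we use. It holds by construction for CINE and for its sequential variant CINE++, whatever finite preliminary estimate the lower orders produce.

**Assumption 2.** There are constants $L>0$ and $c_p\in(0,1)$ with $\|z_i^*\|\le L$ for every node and $p_e\le1-c_p$ for every candidate of a retained order.

This is Assumption 2 of Nie et al. (2026). It makes the true log odds within one order differ by at most a constant. Since $\log\operatorname{logit}^{-1}$ is 1-Lipschitz, it follows that

$$
c\,\varrho_{m,n}\le p_e\le1-c_p,\qquad e\in\Omega_m. \tag{1}
$$

**Proposition 1** (Uniform likelihood inequality). *Under Assumptions 1 and 2, for each $m\in\mathcal M$, with probability at least $1-\exp(-n)$,*

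$$
D_m(Z,\beta_m)\ge\frac{cn}{\omega_{m,n}}\,\delta_m^2-Cn\log n
\qquad\text{for all }(Z,\beta_m)\in\mathbb R^{n\times r}\times\mathbb R. \tag{2}
$$

Proposition 1 separates the orders. No order can improve on the truth by more than $Cn\log n$, so a parameter with small total excess loss has small excess loss at every order.

### 3.2 Nonasymptotic Error Bounds

To pass from log odds to parameters, we use the remaining assumption of Nie et al. (2026).

**Assumption 3.** The smallest eigenvalue of $(Z^*)^\top Z^*/n$ is at least a constant $c_1>0$.

The true positions thus spread in every direction. We need one deterministic and one probabilistic consequence.

**Proposition 2** (Stable identifiability). *Under Assumptions 2 and 3, there is a constant $\delta_0>0$ with the following property. If $m\in\mathcal M$ and $(Z,\beta_m)$ satisfies $\delta_m\le\delta_0$, then for some orthogonal matrix $Q$,*

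$$
|\beta_m-\beta_m^*|\le C\delta_m,\qquad
\frac1n\sum_{i=1}^n\psi\big(\|Q^\top z_i-z_i^*\|\big)\le C\delta_m^2 .
$$

**Proposition 3** (Negative examples in every direction). *Under Assumptions 2 and 3, let $\gamma=c_pc_1/(12L)$. With probability at least $1-C\exp(-cn)$,*

$$
\sum_{j\ne i}(1-A_{ij})(v^\top z_j^*)_+\ge\gamma n
\qquad\text{for all }i\in[n]\text{ and all unit vectors }v.
$$

Proposition 2 determines the intercept and most positions from any single order. Proposition 3 makes a distant node costly at order two, which allows us to remove the truncation. Together with Proposition 1, they give the main result.

**Theorem 1** (Nonasymptotic error bounds). *Under Assumptions 1–3, there are constants $K,C,c>0$ such that, if $n\varrho_{2,n}\ge K\log n$, the following holds with probability at least $1-C\exp(-cn)$. Every parameter with*

$$
\sum_{m\in\mathcal M}D_m(Z,\beta_m)\le n\log n \tag{3}
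$$

*satisfies $\max_i\|z_i\|\le C\log n$ and*

$$
\frac1{\sqrt n}\inf_{Q^\top Q=I_r}\|ZQ-Z^*\|_{\mathrm F}\le C\sqrt{\log^3n\,\min_{m\in\mathcal M}\omega_{m,n}}, \tag{4a}
$$

$$
|\beta_m-\beta_m^*|\le C\sqrt{\omega_{m,n}\log n}
\qquad\text{for each }m\in\mathcal M\text{ with }\omega_{m,n}\log n\le2/K. \tag{4b}
$$

*Suppose also that $n^{m-1}\varrho_{m,n}\ge K\log n$ and $B_m\ge Kn\log n$ for all $m\in\mathcal M\setminus\{2\}$. Then (4b) applies to every $m\in\mathcal M$, and on the same event the CINE estimator exists and satisfies (4a) and (4b).*

The last assertion gives Theorem 2 of Nie et al. (2026), because $\exp(-cn)\le1/(cn)$. Condition (3) also covers their extension to all centered parameters whose loss does not exceed the loss at the truth. The proof accounts for the three logarithms in (4a): one comes from Proposition 1, and two come from the squared bound on the row norms.

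Their Proposition 3, on estimation without sampling, follows from the same argument.

**Corollary 1** (Full estimation). *For the full Bernoulli loss, in which $R_e=\pi_e=1$ at all orders, Theorem 1 holds with the terms $n/B_m$ and the conditions on $B_m$ deleted.*

## 4 Discussion

The proof gives the orders two distinct roles. The most informative order determines how closely most nodes are located. Order two, where every negative example enters the loss, keeps the remaining nodes within distance $O(\log n)$. This explains why (4a) is unaffected by a retained order that is very sparse or poorly sampled.

The argument uses only the uniform component of the proposal, so it does not measure the gain from guided over uniform sampling. We also make no claim that the logarithmic factors are optimal.

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

We use the following result of Warren (1968), in the form that allows zeros (Goldberg and Jerrum 1995, Corollary 2.1).

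> Let $f_1,\ldots,f_s$ be real polynomials of degree at most $k\ge1$ in $d\le s$ variables. As $x$ ranges over $\mathbb R^d$, the vector $(\operatorname{sign}f_j(x))_{j\le s}\in\{-1,0,1\}^s$ takes at most $(8\mathrm eks/d)^d$ values.

Fix $m$, and condition on $q_m$ if $m>2$. Write $N=\binom nm$ and $\theta=(Z,\beta_m)$.

**Step 1: One candidate.** Independently across candidates, $e$ is present with probability $p_e$, is a sampled negative example with probability $u_e=(1-p_e)\pi_e$, and is omitted otherwise. Let

$$
\sigma_e=\sigma_e(\theta)=\operatorname{logit}^{-1}\{\eta_m(e;\theta)-\log\pi_e\}.
$$

Its value at the truth is $\sigma_e^*=p_e/(p_e+u_e)$. Then $\exp\{-D_m(\theta)/2\}=\prod_eT_e(\theta)$, where in the three cases $T_e$ equals $(\sigma_e/\sigma_e^*)^{1/2}$, $\{(1-\sigma_e)/(1-\sigma_e^*)\}^{1/2}$, and $1$, respectively. Hence $\mathbb ET_e(\theta)=1-g_e(\theta)$, with

$$
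g_e=(p_e+u_e)(1-\alpha_e),\qquad
\alpha_e=\sqrt{\sigma_e\sigma_e^*}+\sqrt{(1-\sigma_e)(1-\sigma_e^*)}\le1.
$$

Substituting $\operatorname{logit}\sigma_e=\operatorname{logit}\sigma_e^*+\Delta_e$ gives

$$
2(1-\alpha_e)\ge1-\alpha_e^2
=\frac{\sigma_e^*(1-\sigma_e^*)\{\exp(\Delta_e/2)-1\}^2}{1-\sigma_e^*+\sigma_e^*\exp(\Delta_e)}
\ge\sigma_e^*(1-\sigma_e^*)\{1-\exp(-|\Delta_e|/2)\}^2,
$$

since the denominator is at most $\max\{1,\exp(\Delta_e)\}$. Thus $g_e\ge c\,\psi(\Delta_e)/(p_e^{-1}+u_e^{-1})$.

For $m>2$, the inequality $1-\exp(-x)\ge x/(1+x)$ gives $\pi_e^{-1}\le1+N/(\epsilon B_m)$. Using (1) and $N\ge(n/m)^m$, we obtain

$$
\frac1{p_e}+\frac1{u_e}\le C\Big(\frac1{\varrho_{m,n}}+\frac N{B_m}\Big)\le\frac{CN\omega_{m,n}}n, \tag{A.1}
$$

where the term $N/B_m$ is absent for $m=2$. Therefore

$$
G(\theta):=\sum_eg_e(\theta)\ge cn\,\delta_m^2/\omega_{m,n}. \tag{A.2}
$$

**Step 2: All parameters.** Partition $\mathbb R^{nr+1}$ into cells according to the signs of the quadratic polynomials

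$$
\eta_m(e;\theta)-\log\pi_e-\operatorname{logit}(k/N^2),\qquad e\in\Omega_m,\quad k=1,\ldots,N^2-1.
$$

Their number lies between $nr+1$ and $n^{3m}$, so Warren's bound gives at most $\exp(Cn\log n)$ cells.

On a cell $\mathcal C$, each $\sigma_e$ varies by at most $N^{-2}$, so $\sqrt{\sigma_e}$ and $\sqrt{1-\sigma_e}$ vary by at most $1/N$. Also, $p_e/\sqrt{\sigma_e^*}\le1$ and $u_e/\sqrt{1-\sigma_e^*}\le1$. For every $\theta\in\mathcal C$, independence therefore yields

$$
\mathbb E\sup_{\mathcal C}\exp(-D_m/2)\le\prod_e\mathbb E\sup_{\mathcal C}T_e
\le\prod_e\{1-g_e(\theta)+2/N\}\le\exp\{2-G(\theta)\}.
$$

The function $G$ is nonrandom and $\theta\in\mathcal C$ is arbitrary, so $\mathbb E\sup_{\mathcal C}\exp(G-D_m/2)\le\exp(2)$. Summing over cells and applying Markov's inequality shows that

$$
\sup_\theta\{G(\theta)-D_m(\theta)/2\}\le Cn\log n+2+n
$$

with probability at least $1-\exp(-n)$. Together with (A.2), this proves (2). The constants do not depend on $q_m$, so the conclusion also holds unconditionally. ∎

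### A.2 Proof of Proposition 2

Write $\delta=\delta_m$. We use the following property of $\psi$, for a bounded number of terms $t_k$:

$$
|t|\le C\sum_k|t_k|\quad\Longrightarrow\quad\psi(t)\le C'\sum_k\psi(t_k). \tag{A.3}
$$

It is immediate if some $|t_k|\ge1$, and follows from the Cauchy–Schwarz inequality otherwise.

**Step 1: Reduction to pairs.** Put $b=\{r/\binom m2\}^{1/2}(\beta_m-\beta_m^*)$ and

$$
Y_{ij}=b+z_i^\top z_j-(z_i^*)^\top z_j^*\quad(i\ne j),\qquad Y_{ii}=0.
$$

For $W\subseteq[n]$, let $H(W)$ be the sum of $Y_{ij}$ over the unordered pairs in $W$. Then $H(e)=\{r\binom m2\}^{1/2}\Delta_e$ for $e\in\Omega_m$. If $|W|\ge m$ and $i,j$ are distinct nodes of $W$, counting pairs gives

$$
H(W)=\binom{|W|-2}{m-2}^{-1}\sum_{e\in\Omega_m,\ e\subseteq W}H(e),
$$

$$
Y_{ij}=H(W)-H(W\setminus\{i\})-H(W\setminus\{j\})+H(W\setminus\{i,j\}).
$$

When $|W|=m+2$, the first identity applies to all four terms of the second. Hence $\psi(Y_{ij})\le C\sum_{e\subseteq W}\psi(\Delta_e)$ by (A.3). Averaging over all such $W$ and all pairs in $W$ yields

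$$
n^{-2}\sum_{i,j}\psi(Y_{ij})\le C\delta^2. \tag{A.4}
$$

**Step 2: Three groups of reference nodes.** Draw $3(r+1)$ nodes independently and uniformly, and split the resulting list $S$ into groups $S_1,S_2,S_3$ of size $r+1$. For $S_k=(j_0,\ldots,j_r)$, let $U_k$ and $V_k$ be the $r\times r$ matrices whose $t$-th rows are $(z_{j_t}^*-z_{j_0}^*)^\top$ and $(z_{j_t}-z_{j_0})^\top$, respectively.

The determinant of $U_k$ equals that of rows $j_0,\ldots,j_r$ of the matrix $(\mathbf 1,Z^*)$. The Cauchy–Binet formula and the centering of $Z^*$ thus give

$$
\mathbb E(\det U_k)^2=(r+1)!\,\det\{(Z^*)^\top Z^*/n\}\ge c_1^r .
$$

Since $\|U_k\|\le2L\sqrt r$, the event $(\det U_k)^2\ge c_1^r/2$ has probability bounded away from zero. On this event, $\|U_k^{-1}\|\le\|U_k\|^{r-1}/|\det U_k|\le C$. By independence, all three groups satisfy this bound with probability at least $3\kappa$, for a constant $\kappa>0$.

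The list $S$ repeats a node with probability at most $C/n\le\kappa$. By (A.4), the variable

$$
\Gamma=\sum_{j,j'\in S}\psi(Y_{jj'})+\frac1n\sum_{i=1}^n\sum_{j\in S}\psi(Y_{ij})
$$

has mean at most $C\delta^2$, so it exceeds $C\delta^2/\kappa$ with probability at most $\kappa$. We can therefore fix a list of distinct nodes with $\max_k\|U_k^{-1}\|\le C$ and $\Gamma\le C\delta^2$. If $\delta_0$ is small, then $\Gamma<1$, and hence

$$
|Y_{jj'}|\le C\delta\qquad(j,j'\in S). \tag{A.5}
$$

**Step 3: Alignment.** Let $P_k=U_k^{-1}V_k$. For $i\notin S_k$, the $t$-th coordinate of $V_kz_i-U_kz_i^*$ is $Y_{ij_t}-Y_{ij_0}$, because $b$ cancels. Thus

$$
\|P_kz_i-z_i^*\|\le C\max_{j\in S}|Y_{ij}|\qquad(i\notin S_k). \tag{A.6}
$$

Apply (A.6) to the nodes of another group $S_h$ and take differences. By (A.5), $P_kV_h^\top=U_h^\top+O(\delta)$ in operator norm. Multiplying on the right by $(U_h^\top)^{-1}$ gives

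$$
P_kP_h^\top=I_r+O(\delta)\qquad(k\ne h).
$$

For small $\delta_0$, every $P_k$ is therefore invertible, and

$$
P_1P_1^\top=(P_1P_2^\top)(P_3P_2^\top)^{-1}(P_3P_1^\top)=I_r+O(\delta).
$$

The matrix $Q=P_1^\top(P_1P_1^\top)^{-1/2}$ is orthogonal, and the last two displays show that $P_kQ=I_r+O(\delta)$ for $k=1,2,3$.

Every node $i$ lies outside some group $S_k$, and

$$
Q^\top z_i-z_i^*=(P_kQ)^{-1}(P_kz_i-z_i^*)+\{(P_kQ)^{-1}-I_r\}z_i^* .
$$

It follows from (A.6) that

$$
\|Q^\top z_i-z_i^*\|\le C\Big(\delta+\max_{j\in S}|Y_{ij}|\Big)\qquad(i\in[n]). \tag{A.7}
$$

By (A.3), the average of $\psi(\|Q^\top z_i-z_i^*\|)$ is at most $C(\delta^2+\Gamma)\le C\delta^2$, as required.

Finally, take distinct $j,j'\in S$. By (A.5) and (A.7), their rotated positions are within $C\delta$ of the true ones. Hence

$$
b=Y_{jj'}-\{(Q^\top z_j)^\top(Q^\top z_{j'})-(z_j^*)^\top z_{j'}^*\}=O(\delta),
$$

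which is the intercept bound. ∎

### A.3 Proof of Proposition 3

Denote the sum in the proposition by $f_i(v)$. For a unit vector $v$, centering and Assumptions 2 and 3 give

$$
\sum_j(v^\top z_j^*)_+=\frac12\sum_j|v^\top z_j^*|\ge\frac1{2L}\sum_j(v^\top z_j^*)^2\ge\frac{c_1n}{2L}.
$$

Thus $\mathbb Ef_i(v)\ge c_p\{c_1n/(2L)-L\}\ge3\gamma n$. The summands of $f_i(v)$ are independent and lie in $[0,L]$, so Hoeffding's inequality gives $\Pr\{f_i(v)<2\gamma n\}\le\exp(-2\gamma^2n/L^2)$.

Take a union bound over $i$ and over a $(\gamma/L)$-net of the unit sphere of constant size. Since $f_i$ is $nL$-Lipschitz, the lower bound $2\gamma n$ on the net implies the lower bound $\gamma n$ on the sphere. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Work on the event where Proposition 3 holds and (2) holds for all $m\in\mathcal M$. This event has probability at least $1-C\exp(-cn)$. Take any parameter satisfying (3). The constants $C$ below do not depend on $K\ge1$.

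**Step 1: Truncated errors and intercepts.** By (2), every $D_m$ is at least $-Cn\log n$. Condition (3) then bounds each $D_m$ from above, and (2) in turn bounds $\delta_m$:

$$
D_m(Z,\beta_m)\le Cn\log n,\qquad\delta_m^2\le C\omega_{m,n}\log n\qquad(m\in\mathcal M). \tag{A.8}
$$

Choose $K$ so large that $\omega_{m,n}\log n\le2/K$ forces $\delta_m\le\delta_0$. Proposition 2 applies to every such order and proves (4b). In particular, it applies to order two and to any order minimizing $\omega_{m,n}$.

**Step 2: Row norms.** Rotating $Z$ changes neither the losses nor the row norms, so we may assume that Proposition 2 holds at order two with $Q=I_r$. Fix $i$ and write $z_i=\|z_i\|v$ with $\|v\|=1$. For every $j$,

$$
(v^\top z_j)_+\ge(v^\top z_j^*)_+-\min(\|z_j-z_j^*\|,L).
$$

By Proposition 2 and the Cauchy–Schwarz inequality, the subtracted terms sum to at most $Cn\delta_2\le Cn/\sqrt K$. For large $K$, Proposition 3 therefore gives

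$$
\sum_{j\ne i}(1-A_{ij})(v^\top z_j)_+\ge\gamma n/2. \tag{A.9}
$$

Let $Z^{(i)}$ be $Z$ with row $i$ replaced by zero. For $a\in\{0,1\}$, the function $l(a,\cdot)$ is 1-Lipschitz, with $l(a,t)\ge(1-a)t_+$ and $l(a,0)=\log2$. Using these facts and (A.9),

$$
\begin{aligned}
D_2(Z,\beta_2)-D_2(Z^{(i)},\beta_2)
&=\sum_{j\ne i}\big\{l(A_{ij},\beta_2+z_i^\top z_j/\sqrt r)-l(A_{ij},\beta_2)\big\}\\
&\ge\frac{\gamma n}{2\sqrt r}\,\|z_i\|-n(2|\beta_2|+\log2).
\end{aligned}
$$

The left side is at most $Cn\log n$, by (A.8) and by (2) applied to $(Z^{(i)},\beta_2)$. At order two, (1) gives $c/n\le p_e\le1-c_p$. Hence $|\beta_2^*|\le C\log n$, and $|\beta_2|\le C\log n$ by (4b). We conclude that $\|z_i\|\le C\log n$.

**Step 3: Removing the truncation.** Let $m$ minimize $\omega_{m,n}$, and take $Q$ from Proposition 2 at this order. By Step 2, $\|Q^\top z_i-z_i^*\|\le C\log n$ for all $i$. Therefore

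$$
\frac1n\|ZQ-Z^*\|_{\mathrm F}^2
\le\frac{C\log^2n}n\sum_{i=1}^n\psi\big(\|Q^\top z_i-z_i^*\|\big)
\le C\omega_{m,n}\log^3n,
$$

which is (4a).

Under the additional conditions of the theorem, $\omega_{m,n}\log n\le2/K$ at every order. The set of centered parameters with $\sum_mD_m\le0$ contains the truth, is closed, and is bounded by Step 2 and (4b). The continuous CINE loss thus attains its minimum, and every minimizer satisfies (3). This proves Theorem 1.

For Corollary 1, set $\pi_e=1$ at every order. The term $N/B_m$ disappears from (A.1), and the rest of the argument is unchanged. ∎
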